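# Constant Regret for Online Resource Allocation from Posted Prices and Sales Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online resource allocation with finitely many request types and finite action menus when the decision maker never sees a request. In each period it posts one price per resource, the request selects an action that maximizes reward minus the price of the resources consumed, and only the remaining capacity is observed. We present a policy whose expected regret relative to the hindsight optimum is bounded independently of the horizon $T$. The policy does not know the types, the menus, the rewards, or the arrival probabilities, and it has no tuning parameter. The bound holds for i.i.d. and Markov-modulated arrivals, and the fluid linear program may be degenerate. The policy does not forecast the request types, and we show that an accurate forecast can cost $\Omega(\log T)$ regret under this feedback. For independent nonstationary arrivals, we obtain constant regret from one historical season of demand at randomized prices.

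## 1 Introduction

We consider a decision maker who allocates fixed capacities of several resources to $T$ sequential requests. The type of a request determines a finite menu of actions, each with a reward and a vector of resource consumption. The regret of a policy is the expected amount by which its total reward falls short of the best allocation in hindsight.

When the types are observed, the regret can be bounded independently of $T$. Jasin and Kumar (2012) proved this for a policy that re-solves the fluid linear program (LP), assuming that the LP is nondegenerate. Bumpensanti and Wang (2020) and Vera and Banerjee (2021) removed the assumption, and Li, Wang, and Zhang (2024) allowed unknown arrival probabilities. Li and Zhang (2026) then obtained constant regret with a primal first-order policy. It requires a forecast of the proportions of the types, and it stores a fraction for every type–action pair.

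Li and Zhang (2026) compare their policy numerically with three price-based policies (Balseiro et al., 2023; He et al., 2025; Ma et al., 2025). With unknown arrival probabilities, the primal policy performs better. On their largest instance it loses $0.26\%$ at the longest horizon, whereas the best price-based policy loses $1.95\%$. However, the price-based policies use much less information. They take the best action at the current prices and update the prices from the consumption of that action. They could therefore be run by posting the prices and letting each request choose, without learning its type, menu, or reward.

The guarantees known with this information are weaker. Dual descent has $O(\sqrt T)$ regret (Li, Sun, and Ye, 2020; Balseiro et al., 2023). The constant bound of He et al. (2025) requires nondegeneracy and an optimal dual solution as the starting point. The $O(\log T)$ bound of Gao et al. (2026) requires a unique dual solution, and their learning procedure evaluates requests at prices other than those used for the decisions. Even for a known instance, bid prices taken from a frequently re-solved LP need not improve on the order $\sqrt T$ (Jasin and Kumar, 2013). This raises the question of whether the gap is caused by the information: does constant regret require seeing the requests?

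Related feedback models have been studied in pricing and in bandits. Roth et al. (2017) and Teng and Wang (2026) learn approximately welfare-maximizing prices from purchased bundles, with polynomial rates for more general populations. Sankararaman and Slivkins (2021) characterize when bandits with knapsacks admit logarithmic regret. Li, Wang, and Zhang (2026) obtain constant regret against the optimal online policy under a known multinomial logit choice model.

### 1.1 Main results

We show that constant regret does not require seeing the requests.

- A single posted-price policy has $O(1)$ regret on every instance with i.i.d. or Markov-modulated arrivals (Theorem 3.1). Its only inputs are the horizon and the successive remaining capacities. Every moment of its loss is bounded, uniformly over initial capacities that are at least a fixed multiple of $T$.
- The policy cannot be based on a forecast of the kind used by Li and Zhang (2026). Under our feedback, satisfying their accuracy condition costs regret at least $\ln T-O(1)$ on an instance with one resource and three types (Proposition 3.2).
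- For independent arrivals with unknown and time-varying probabilities, one historical price query per period suffices for $O(1)$ regret (Theorem 6.1).

Thus each of the three arrival models with unknown probabilities in Li and Zhang (2026) admits constant regret with posted prices. To our knowledge, the best earlier bound under this feedback that covers degenerate instances was $O(\sqrt T)$. Our results concern information and not computation. The work of our policy is exponential in the number of resources, and our constants are large.

The main difficulty is that the policy does not know how finely the rewards are spaced. It keeps trying new prices as the horizon unfolds, so almost all of these trials must cause no loss. The policy tests groups of prices for whether the choices they induce are all optimal at one common price. It moves each search to the centroid of the candidate common prices, which eventually makes the test harmless whenever the group itself is harmless. It also posts a group only when the uncertainty about that group dominates the uncertainty in the current plan.

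As in Li and Zhang (2026), we use the compensated coupling of Vera and Banerjee (2021) and the sensitivity theorem of Mangasarian and Shiau (1987). Three further ideas have precedents. Bounded regret when optimal actions supply the necessary information appears in structured bandits (Lattimore and Munos, 2014). Prices at which every choice extends to an optimal allocation are used for known valuations by Cohen-Addad et al. (2016). Certifying an approximate equilibrium by a cluster of nearby prices goes back to Scarf (1967).

Section 2 gives the model, and Section 3 the policy and the main result. Section 4 collects properties of the LP, which Section 5 uses to prove the regret bound. Section 6 treats nonstationary arrivals, and Section 7 lists open questions. Three proofs are deferred to the appendix.

## 2 Model and problem formulation

### 2.1 Online resource allocation

There are $d$ resources with initial capacity $B_T\in\mathbb R_+^d$. The request of period $t\in[T]$ has type $J_t\in[m]$. Type $j$ has a finite menu $\mathcal A_j$, and action $a\in\mathcal A_j$ has reward $r_{ja}\ge0$ and consumption $w_{ja}\in\mathbb R_+^d$. Each menu contains rejection, which has zero reward and zero consumption. We identify actions of a type that have the same reward and consumption.

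All norms, distances, and balls refer to the maximum norm, and $\mathbf e_i$ is a unit vector. We assume that some consumption is nonzero, and we let $w_{\max}$ and $w_{\min}$ be the largest and smallest positive entries of the vectors $w_{ja}$.

At the start of period $t$, let $C_t$ be the remaining capacity and $s_t=T-t+1$ the number of remaining periods. Let $N_{t,j}$ count the type $j$ requests in periods $t,\dots,T$. For $C\in\mathbb R^d_+$ and $N\in\mathbb R^m_+$, define
$$
\Phi(C,N)=\max\Big\{\sum_{j,a}r_{ja}z_{ja}:\ \sum_{j,a}w_{ja}z_{ja}\le C,\ \ \sum_{a\in\mathcal A_j}z_{ja}=N_j\ \ (j\in[m]),\ \ z\ge0\Big\},
$$
and let $\mathcal O(C,N)$ be the set of optimal solutions. The reward $\mathrm{OPT}_T$ of the hindsight optimum is at most $\Phi(B_T,N_1)$. A policy that executes the actions $U_t$ earns $\mathrm{REV}_T=\sum_t r_{J_tU_t}$, and its regret is $\mathrm{Reg}_T=\mathbb E[\mathrm{OPT}_T-\mathrm{REV}_T]$.

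### 2.2 Prices and feedback

A *price* is a vector $\lambda\in\mathbb R_+^d$. An action of type $j$ is *best at* $\lambda$ if it attains
$$
v_j(\lambda):=\max_{a\in\mathcal A_j}\,(r_{ja}-\lambda^\top w_{ja}).
$$
In period $t$, the policy posts a price $\lambda_t$, and the request selects a best action $a_t$. This action is executed if it fits within $C_t$. Otherwise, an arbitrary nonanticipating rule executes an action that fits, for example rejection. Payments are transfers and do not enter the reward.

Under *sales feedback*, the policy observes only $C_{t+1}$. Under *demand feedback*, it also observes the selected consumption $w_{J_ta_t}$, as the price-based policies in the experiments of Li and Zhang (2026) do. The two differ only when the selected action does not fit. All randomization is independent of the arrivals, and the arrivals do not depend on the decisions.

### 2.3 Arrival models

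Until Section 6, we make the following assumption.

**Assumption 1.** There are a probability vector $p$ with positive entries and a constant $A\ge1$, both independent of $T$, such that, for $t+n-1\le T$ and $x>0$,
$$
\mathbb P\Big(\Big\|\frac1n\sum_{u=t}^{t+n-1}\mathbf e_{J_u}-p\Big\|>x\ \Big|\ J_1,\dots,J_{t-1}\Big)\le A e^{-nx^2/A}.
$$

The policy knows neither $p$ nor $A$. By conditioning on the value of a stopping time, the same bound holds for $n$ periods that start at a time chosen by the policy.

**Proposition 2.1.** *Assumption 1 holds for i.i.d. types with positive probabilities. It also holds when the types are modulated by a hidden irreducible finite Markov chain, possibly periodic, whose stationary type frequencies are positive.*

These are Models 1 and 4 of Li and Zhang (2026). The proof is standard and is given in Appendix B.

## 3 Algorithm and main result

### 3.1 The policy

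We describe the policy for demand feedback. Under sales feedback, it uses $C_t-C_{t+1}$ in place of the selected consumption.

For each resource we introduce a symbol, called its *marker*, which stands for leaving that resource unused. A *panel* $S$ is a nonempty set of at most $d+1$ prices and markers, and $n_S$ is its number of prices. A *net of order $n$* in a box is obtained by dividing the box into $n^d$ congruent boxes, with $n$ along each axis, and drawing one point uniformly from each.

A panel with $n_S\ge1$ has a center $\xi\in\mathbb R_+^d$ and a radius $R>0$. For an integer $k\ge2$, *test $k$* of the panel consists of four operations.

1. Draw a net of order $k^3$ in $Q=\{\lambda\ge0:\|\lambda-\xi\|\le R\}$. Its points are the *probes*.
2. Post each probe and each price of $S$ for $k^3$ consecutive periods. Let $\widehat D(\lambda)$ be the average consumption observed at $\lambda$.
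3. Say that a probe $y$ *matches* a price $e\in S$ if $\|\widehat D(y)-\widehat D(e)\|\le2/k$, and that it matches the marker of resource $i$ if $y_i\le R/k^2$. *Retain* a probe if, for every $e\in S$, it is within distance $R/k^2$ of a probe that matches $e$.
4. If no probe is retained, *discard* $S$. Otherwise, replace $\xi$ by the centroid of the convex hull of the retained probes, and replace $R$ by $R/k$.

The centroid is taken with respect to volume in the affine hull. Test $k$ lasts at most $(k^{3d}+d+1)k^3\le2k^{3d+3}$ periods.

Let $k_S$ be the number of the latest test of $S$. Let $\widehat D_S$ be the sum of the estimates $\widehat D(e)$ from that test over the prices of $S$, plus $\mathbf e_i$ for each resource $i$ whose marker is in $S$. Set $\theta=1/(6d+6)$. In period $t$, the *tolerance* of $S$ is
$$
\tau_S=\frac1{\min\{k_S,\,s_t^\theta\}}.
$$
A panel with $n_S=0$ is never tested or discarded, and its tolerance is zero.

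A *plan* in period $t$ is a chain $S_1\subsetneq\dots\subsetneq S_n$ of undiscarded panels, with weights $\beta_l\ge0$, such that
$$
\sum_l\beta_l n_{S_l}=1,\qquad
\Big\|\frac{C_t}{s_t}-\sum_l\beta_l\widehat D_{S_l}\Big\|\le(d+1)\sum_l\beta_l\tau_{S_l}.\tag{3.1}
$$
A chain has at most $d+1$ panels, and for a given chain (3.1) is a system of linear inequalities. If there are several plans, any fixed rule may choose one.

**Algorithm 1 (Posted-price policy).** Set $L=2$, and proceed as follows until the horizon ends.

1. Open *stage* $L$. Draw a net of order $L^2$ in $[0,L]^d$, and form all panels from its points and the markers. Give each panel with $n_S\ge1$ the center $0$ and the radius $L$, and run its test $L$.
2. Look for a plan. If there is none, delete all panels, increase $L$ by one, and go to line 1.
3. Select a panel $S=S_l$ of the plan that maximizes $\beta_l\tau_{S_l}$.
4. If $k_S<s_t^\theta$, run test $k_S+1$ of $S$. Otherwise, post any price of $S$ for one period. Go to line 2.

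The maximum in line 3 is positive by (3.1), so the selected panel contains a price. We call one execution of line 4 a *step*.

### 3.2 Main result

**Theorem 3.1.** *Suppose that Assumption 1 holds, and fix $q\ge1$ and $b_0>0$. There is a finite constant $K_q$ such that Algorithm 1 satisfies*
$$
\mathbb E\big[(\Phi(B_T,N_1)-\mathrm{REV}_T)^q\big]\le K_q,\qquad T\ge1,
$$
*in each of the following cases:*

*(i) under demand feedback, for every $B_T\in\mathbb R_+^d$;*

*(ii) under sales feedback, for every $B_T$ whose entries are at least $b_0T$.*

*In particular, $\mathrm{Reg}_T\le K_1$.*

The constant depends on $q$, the rewards and consumptions in the menus, $p$, and $A$, and in case (ii) on $b_0$. It does not depend on how close $B_T/T$ is to a degenerate capacity vector. Ties in the choice of a request occur with probability zero, so they may be broken arbitrarily.

Assumption 2 of Li and Zhang (2026) requires a forecast $\eta_t$ such that $\sum_t\mathbb P(\|\eta_t-N_t/s_t\|>\rho)$ is bounded in $T$ for every $\rho>0$. The next proposition, proved in Appendix C, shows that this is incompatible with constant regret under our feedback.

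**Proposition 3.2.** *Consider one resource and three types that each request one unit, with rewards $3$, $2$, and $1$. Let $T$ be a multiple of four, let $B_T=T/4$, and let ties be broken in favor of rejection. The types are i.i.d. with distribution $p=(\frac12,\frac13,\frac16)$ or $p'=(\frac12,\frac16,\frac13)$. Take any posted-price policy with demand feedback, with regret $\mathrm{Reg}_T$ under $p$, and any forecasts $\eta_t$ computed from its observations before period $t$. Then, under $p$ or under $p'$,*
$$
\sum_{t=1}^T\mathbb P\Big(\Big\|\eta_t-\frac{N_t}{s_t}\Big\|>\frac1{24}\Big)\ge\frac T{16}e^{-\mathrm{Reg}_T-1}-\frac T2e^{-T/384}.
$$

### 3.3 Overview of the analysis

Call a panel consistent if the choices induced by its prices are all best at one common price that is zero on its marked resources. With one resource and unit requests, for example, two prices form a consistent panel when at most one reward level lies between them. A mixture of consistent prices solves the fluid LP for the capacity that it consumes. Consistency therefore takes the place of knowing the rewards.

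The proof has three steps. First, an accurate test with a large number discards an inconsistent panel. If a panel survives two such tests in a row, then all of its later probes induce only actions that are best at *every* common price of the panel (Lemma 5.2).

Second, by strict complementarity, an optimal fluid solution gives each of these actions a mass proportional to the weight $\beta$ of the panel (Lemma 4.4). By line 3, the error of the entire plan is of order $\beta\tau_S$. Hence, once $\tau_S$ is below a threshold that does not depend on $\beta$, the hindsight LP also uses these actions (Proposition 5.3). Near a degenerate capacity, $\beta$ can be arbitrarily small, but it cancels in this comparison.

Third, the number of stages and the largest number of an inaccurate test have exponential tails. This bounds the number of periods not covered by the first two steps (Lemma 5.4).

## 4 Properties of the fluid LP

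The dual of the LP defining $\Phi(C,N)$ minimizes $\lambda^\top C+\sum_jN_jv_j(\lambda)$ over $\lambda\ge0$. By complementary slackness, a feasible $z$ and a price $\lambda$ are both optimal if and only if $z$ uses only actions that are best at $\lambda$ and exhausts every resource with $\lambda_i>0$.

### 4.1 Cells and consistent panels

Fix one action $a_j$ for each type. The prices at which all of these actions are best form a polyhedron, which we call a *cell* if it has nonempty interior. A price is *regular* if every type has a unique best action there.

A regular price lies in exactly one cell. The other prices lie in finitely many hyperplanes. Hence the cells cover $\mathbb R_+^d$, and every price drawn by the policy is regular almost surely. From now on, panels contain only regular prices.

For a cell $\sigma$ with actions $(a_j)$, let
$$
D_\sigma=\sum_jp_jw_{ja_j},\qquad \rho_\sigma=\sum_jp_jr_{ja_j},\qquad g_\sigma(\lambda)=\rho_\sigma-\lambda^\top D_\sigma,
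$$
and let $g=\sum_jp_jv_j$. Since $p$ is positive, every $\lambda\ge0$ satisfies
$$
g(\lambda)\ge g_\sigma(\lambda),\quad\text{with equality if and only if }\lambda\in\sigma.\tag{4.1}
$$

For a regular price $e$, let $\sigma_e$ be its cell, and write $D_e,\rho_e,g_e$ for the quantities of that cell. For the marker $e$ of resource $i$, let $\sigma_e=\{\lambda\ge0:\lambda_i=0\}$ and $D_e=\mathbf e_i$. For a panel $S$, define
$$
F_S=\bigcap_{e\in S}\sigma_e,\qquad D_S=\sum_{e\in S}D_e.
$$
The panel is *consistent* if $F_S\neq\emptyset$. The multiset $(\sigma_e)_{e\in S}$ has only finitely many possible values, so the constants below can be chosen uniformly over panels.

**Lemma 4.1.** *(i) Distinct cells have distinct vectors $D_\sigma$.*

*(ii) Let $X$ be a finite set of regular prices that meets every cell, and let $c\in\mathbb R_+^d$. There are a consistent panel $S$ with prices in $X$ and weights $\alpha_e>0$, $e\in S$, such that $\sum_{e\in S}\alpha_eD_e=c$ and the weights of the prices sum to one.*

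*Proof.* If $D_\sigma=D_{\sigma'}$, then $g_\sigma-g_{\sigma'}$ is constant. By (4.1), it is nonnegative on $\sigma$ and nonpositive on $\sigma'$. It is therefore zero, and (4.1) gives $\sigma=\sigma'$.

For (ii), take a variable $\alpha_e\ge0$ for each point of $X$ and each marker. Maximize $\sum_{e\in X}\alpha_e\rho_e$ subject to $\sum_e\alpha_eD_e=c$ and $\sum_{e\in X}\alpha_e=1$. The dual minimizes $\lambda^\top c+\max_{e\in X}g_e(\lambda)=\lambda^\top c+g(\lambda)$ over $\lambda\ge0$. This function is nonnegative, so both programs have optimal solutions. The support $S$ of a basic optimal $\alpha$ has at most $d+1$ elements. By complementary slackness and (4.1), an optimal $\lambda$ belongs to $F_S$. ∎

The next lemma, proved in Appendix A, contains the geometric facts that we need.

**Lemma 4.2.** *There is a constant $G\ge1$ with the following properties.*

*(i) If $y\in\mathbb R_+^d$ is within distance $\delta\le1/G$ of $\sigma_e$ for every $e\in S$, then $S$ is consistent and $\operatorname{dist}(y,F_S)\le G\delta$.*

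*(ii) If $x$ lies in a cell $\sigma$ and $0<\delta\le1$, then $\sigma$ contains a ball of radius $\delta/G$ whose center is within distance $\delta$ of $x$.*

*(iii) Let $S$ be consistent with $n_S\ge1$, and let $\sigma$ be a cell that does not contain $F_S$. There is a $G$-Lipschitz affine function $\phi$ that is nonpositive on $\sigma$ and nonnegative on $F_S$. Moreover, for $x\in F_S$ and $0<\delta\le1$, some $x'\in F_S$ satisfies $\|x'-x\|\le\delta$ and $\phi(x')\ge\delta/G$.*

### 4.2 Sensitivity results

The following lemma is Theorem 2.4 of Mangasarian and Shiau (1987) applied to our LP; see also Lemma 4.1 of Li and Zhang (2026).

**Lemma 4.3.** *There is a constant $H$ such that, for all nonnegative $(C,N)$ and $(C',N')$, every point of $\mathcal O(C',N')$ is within distance $H(\|C-C'\|+\|N-N'\|)$ of $\mathcal O(C,N)$.*

An action is *tight on* a consistent panel $S$ if it is best for its type at every point of $F_S$. A tight action need not be selected at any price of $S$. Nevertheless, some optimal solution uses it.

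**Lemma 4.4.** *There is a constant $\mu>0$ such that the following holds for every chain of consistent panels $S_1\subset\dots\subset S_n$ and all $\beta_1,\dots,\beta_n\ge0$. Some*
$$
z\in\mathcal O\Big(\sum_l\beta_lD_{S_l},\ \sum_l\beta_ln_{S_l}p\Big)
$$
*satisfies $z_{ja}\ge\mu\beta_l$ whenever $n_{S_l}\ge1$ and action $a$ of type $j$ is tight on $S_l$.*

*Proof.* Let $S$ be consistent. The dual objective for $(D_S,n_Sp)$ is
$$
\lambda^\top D_S+n_Sg(\lambda)=\sum_{\text{prices }e\in S}\big(\rho_e+g(\lambda)-g_e(\lambda)\big)+\sum_{\text{markers }e\in S}\lambda^\top D_e.
$$
By (4.1), its set of minimizers is exactly $F_S$.

Suppose that $n_S\ge1$. Every demand is then positive, so in an optimal dual solution the multiplier of the demand constraint of type $j$ equals $v_j(\lambda)$. The strict complementarity theorem (Goldman and Tucker, 1956) gives $z^S\in\mathcal O(D_S,n_Sp)$ and $\lambda\in F_S$ such that $z^S_{ja}>0$ for every action that is best at $\lambda$. This includes every tight action. Only finitely many LPs arise. Fix one $z^S$ for each, and let $\mu$ be the smallest positive entry of these solutions. If $n_S=0$, set $z^S=0$.

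A point of $F_{S_n}$ belongs to every $F_{S_l}$, so it satisfies complementary slackness with every $z^{S_l}$. It therefore does so with the feasible solution $z=\sum_l\beta_lz^{S_l}$, which is thus optimal. ∎

## 5 Regret analysis

In this section, $M$ denotes a finite constant that depends only on the menus, $p$, and $A$, and that may change from line to line. Sections 5.2 and 5.3 assume demand feedback.

### 5.1 One-period loss

Call period $t$ *safe* if some $z\in\mathcal O(C_t,N_t)$ satisfies $z_{J_ta_t}\ge\sqrt{s_t}$. Let $Y$ be the number of periods that are not safe. The next lemma is the compensated coupling of Vera and Banerjee (2021). It needs only $z_{J_ta_t}\ge1$; we use the larger threshold for sales feedback.

**Lemma 5.1.** *For every posted-price policy, $0\le\Phi(B_T,N_1)-\mathrm{REV}_T\le MY$ on every sample path.*

*Proof.* The difference is nonnegative because the executed allocation is feasible. It equals $\sum_t\ell_t$, where
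$$
\ell_t=\Phi(C_t,N_t)-r_{J_tU_t}-\Phi(C_{t+1},N_{t+1}).
$$
Lemma 4.3 gives $\ell_t\le H(w_{\max}+1)\sum_{j,a}r_{ja}$. In a safe period, $z_{J_ta_t}\ge1$ implies $w_{J_ta_t}\le C_t$, so $U_t=a_t$. Decreasing $z_{J_ta_t}$ by one gives a feasible solution for $(C_{t+1},N_{t+1})$, and hence $\ell_t\le0$. ∎

### 5.2 Properties of the tests

A completed test $k$ is *accurate* if $\|\widehat D(\lambda)-D_\lambda\|\le1/k$ for every price $\lambda$ that it posts, and it is *inaccurate* otherwise. A test cut off by the end of the horizon is neither.

The first test of a panel has $R=k$, and its later tests have $R\le1$. Thus $R\le k$ in every test.

**Lemma 5.2.** *There is a constant $k_0$ such that every accurate test $k\ge k_0$ of a panel $S$, with center $\xi$ and radius $R$, has the following properties. We write $\xi'$ and $R'=R/k$ for the new center and radius.*

*(i) If $S$ is not discarded, then $S$ is consistent and $\operatorname{dist}(\xi',F_S)\le R'/2$.*

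*(ii) If $S$ is consistent and $\operatorname{dist}(\xi,F_S)\le R/2$, then $S$ is not discarded.*

*(iii) If, in addition to the hypothesis of (ii), $R\le1$, then every probe of every later test of $S$ lies in a cell that contains $F_S$.*

*Proof.* Let $\gamma>0$ be a lower bound on the distances between the vectors $D_\sigma$ of distinct cells, which exists by Lemma 4.1(i). Suppose that $k>\max\{8G,4/\gamma\}$. Set $\delta=R/k^2$ and $h=2R/k^3$. Then $2\delta\le1/G$, $h\le\delta/(4G)$, and every point of $Q$ is within distance $h$ of a probe.

Two estimates from the same cell differ by at most $2/k$, and two from distinct cells differ by at least $\gamma-2/k>2/k$. Hence a probe matches a price $e$ if and only if it lies in $\sigma_e$.

*Step 1: Retained probes are close to $F_S$.* A probe that matches $e$ is within distance $\delta$ of $\sigma_e$, so a retained probe is within distance $2\delta$ of every $\sigma_e$, $e\in S$. If there is such a probe, Lemma 4.2(i) shows that $S$ is consistent and that every retained probe is within distance $2G\delta$ of $F_S$. By convexity, the same bound holds on their convex hull. Since $2G\delta\le R'/2$, this proves (i).

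*Step 2: Points of $F_S$ are close to retained probes.* Let $x\in F_S$ satisfy $\|x-\xi\|\le3R/4$, and let $y$ be a probe with $\|y-x\|\le h$. We claim that $y$ is retained.

If the marker of resource $i$ is in $S$, then $y_i\le h\le\delta$, so $y$ matches it. If $e\in S$ is a price, Lemma 4.2(ii) gives a ball in $\sigma_e$ of radius $\delta/(2G)\ge h$, centered within distance $\delta/2\le R/4$ of $x$. The center belongs to $Q$, so some probe is within distance $h$ of it. This probe matches $e$, and its distance from $y$ is at most $\delta/2+2h\le\delta$. This proves the claim and (ii).

*Step 3: The centroid is far from the other cells.* Let $\sigma$ be a cell that does not contain $F_S$, and take $\phi$ from Lemma 4.2(iii). Apply that lemma with distance $R/4$ at a point of $F_S$ within distance $R/2$ of $\xi$. It gives $x'\in F_S$ with $\|x'-\xi\|\le3R/4$ and $\phi(x')\ge R/(4G)$.

Let $P$ be the convex hull of the retained probes. Steps 2 and 1 give, respectively,
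$$
\max_P\phi\ge\frac R{4G}-Gh,\qquad \min_P\phi\ge-2G^2\delta.
$$
The Minkowski–Radon inequality (see Bonnesen and Fenchel, 1934) states that the centroid $\xi'$ of a compact convex set $P\subset\mathbb R^d$ satisfies
$$
\phi(\xi')\ge\frac1{d+1}\max_P\phi+\frac d{d+1}\min_P\phi
$$
for every affine $\phi$. Since $\phi$ is $G$-Lipschitz and nonpositive on $\sigma$,
$$
\operatorname{dist}(\xi',\sigma)\ge\frac{\phi(\xi')}G\ge R\Big(\frac1{4G^2(d+1)}-\frac{3G}{k^2}\Big).
$$
The right side exceeds $2R/k=2R'$ when $k_0$ is large enough.

In each later test, accurate or not, the probes and the new center lie within the current radius of the current center, and the radius is then at least halved. All later probes are therefore within distance $2R'$ of $\xi'$, so none lies in $\sigma$. This proves (iii). ∎

### 5.3 Bounding the number of unsafe periods

For a stage $L$ that is opened, let $Z_L$ be the smallest integer $k\ge\max\{L,k_0\}$ such that no test of the stage with number at least $k$ is inaccurate. Call period $u$ *typical* if $\|N_u-s_up\|\le s_u^{3/4}$. Both notions depend on future arrivals, so we prove the next statement on each sample path.

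**Proposition 5.3.** *There is a constant $\Gamma\ge2$ such that, if a step of stage $L$ selects a panel $S$ with $1/\tau_S\ge\Gamma Z_L$, then every typical period of that step is safe.*

*Proof.* Let the step start in period $t$, and let $u$ be a typical period of the step. Write $s=s_t$ and $Z=Z_L$. Let $\beta$ be the weight of $S$ in the plan, and let $\varepsilon=\beta\tau_S$. By line 3, $\beta_l\tau_{S_l}\le\varepsilon$ for every $l$.

By (3.1), some panel with a price has weight at least $(d+1)^{-2}$. Its tolerance is at least $s^{-\theta}\ge s^{-1/4}$. Therefore
$$
s^{3/4}\le(d+1)^2\varepsilon s.\tag{5.1}
$$

*Step 1: The selected action is tight.* We have $k_S\ge\Gamma Z\ge Z+1$ and $Z\ge L$. Hence $S$ has survived its tests $Z$ and $Z+1$, both of which were accurate. By Lemma 5.2(i) for test $Z$, the hypotheses of Lemma 5.2(iii) hold for test $Z+1$.

The price posted in period $u$ is either a price of $S$ or a probe of a later test. In both cases its cell contains $F_S$. The action $a_u$ is best throughout this cell, so it is tight on $S$.

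*Step 2: The error of the plan.* Let $I$ be the set of indices $l$ with $n_{S_l}=0$ or $k_{S_l}\ge Z$. It contains the index of $S$. For $l\in I$, the panel $S_l$ is consistent and
$$
\|\widehat D_{S_l}-D_{S_l}\|\le(d+1)\tau_{S_l}.
$$
This is immediate if $n_{S_l}=0$. Otherwise it follows from the accuracy of the latest test and Lemma 5.2(i).

For $l\notin I$, we have $\tau_{S_l}>1/Z$, so $\beta_l\le Z\varepsilon$. Define
$$
C'=s\sum_{l\in I}\beta_lD_{S_l},\qquad N'=s\sum_{l\in I}\beta_ln_{S_l}p.
$$
The plan has at most $d+1$ panels, and each satisfies $\|\widehat D_{S_l}\|\le(d+1)(w_{\max}+1)$. Hence (3.1) gives
$$
\|C_t-C'\|+\|sp-N'\|\le MZ\varepsilon s.
$$

The step is a single period or a test with number at most $2s^\theta$. It therefore lasts at most $2(2s^\theta)^{3d+3}\le M\sqrt s$ periods. Since $u$ is typical, $\|C_u-C_t\|+\|N_u-sp\|\le Ms^{3/4}$. Using (5.1), we obtain
$$
\|C_u-C'\|+\|N_u-N'\|\le MZ\varepsilon s.
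$$

*Step 3: Comparison with the hindsight LP.* Apply Lemma 4.4 to the chain $(S_l)_{l\in I}$ with weights $s\beta_l$, and then apply Lemma 4.3. This gives $z\in\mathcal O(C_u,N_u)$ with
$$
z_{J_ua_u}\ge\mu\beta s-MZ\varepsilon s=\varepsilon s\Big(\frac\mu{\tau_S}-MZ\Big)\ge\varepsilon sZ(\mu\Gamma-M).
$$
Here $M$ does not depend on $\Gamma$. Choose $\Gamma\ge2$ with $\mu\Gamma-M\ge(d+1)^2$. By (5.1), $z_{J_ua_u}\ge s^{3/4}\ge\sqrt{s_u}$. ∎

**Lemma 5.4.** *For every $q\ge1$, $\mathbb EY^q$ is bounded uniformly in $T$ and $B_T$.*

*Proof.* Let $E_L$ be the event that stage $L$ is opened. The stage has at most $(L^{2d}+d)^{d+1}$ panels.

*Step 1: Inaccurate tests.* Suppose that a regular price is posted for $k^3$ periods. The error of its estimate is at most $mw_{\max}$ times the error of the type frequencies in these periods. By Assumption 1 and a union bound over the posted prices, test $k$ is inaccurate with conditional probability at most
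$$
2k^{3d}A\exp\big(-k/(Am^2w_{\max}^2)\big),
$$
given the history at its start. Sum this bound over the panels and the test numbers. For $k\ge L$, the number of panels is bounded by a polynomial in $k$, so
$$
\mathbb P\big(\text{stage }L\text{ has an inaccurate test with number at least }k\ \big|\ E_L\big)\le Me^{-k/M}.\tag{5.2}
$$
Consequently, for each $n\ge1$, $\mathbb E[Z_L^n\mid E_L]$ is at most a constant times $L^n$.

*Step 2: The number of stages.* Let $L_0\ge k_0$ be so large that the net of every stage $L\ge L_0$ meets every cell, and every nonempty $F_S$ has a point of norm at most $L_0/2$. Consider a stage $L\ge L_0$ with no inaccurate test. Induction with Lemma 5.2(i) and (ii) shows that no consistent panel is discarded.

We claim that line 2 always finds a plan in this stage. Apply Lemma 4.1(ii) with $c=C_t/s_t$, and order the elements of the resulting panel so that $\alpha_1\ge\dots\ge\alpha_n$. Let $S_l$ consist of the first $l$ elements, and set $\beta_l=\alpha_l-\alpha_{l+1}$, with $\alpha_{n+1}=0$. These panels are consistent, $\sum_l\beta_ln_{S_l}=1$, and $\sum_l\beta_lD_{S_l}=c$. Accuracy gives $\|\widehat D_{S_l}-D_{S_l}\|\le(d+1)\tau_{S_l}$, so (3.1) holds.

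Thus, for $L\ge L_0$, stage $L+1$ is opened only if stage $L$ has an inaccurate test. By (5.2), $\mathbb P(E_L)\le Me^{-L/M}$ for all $L$.

*Step 3: Counting periods.* Consider a typical period of stage $L$ that is not safe. By Proposition 5.3, it belongs to a test in line 1 or to a step with $\min\{k_S,s_t^\theta\}<\Gamma Z_L$.

If such a step has $s_t^\theta<\Gamma Z_L$, it lies in the last $(\Gamma Z_L)^{6d+6}$ periods of the horizon. Otherwise $k_S<\Gamma Z_L\le s_t^\theta$, and the step is a test with number at most $\Gamma Z_L+1$. Each panel runs each test at most once, and $L\le Z_L$. The number of these periods is therefore at most
$$
(\Gamma Z_L)^{6d+6}+(L^{2d}+d)^{d+1}\sum_{k\le\Gamma Z_L+1}2k^{3d+3}\le MZ_L^\kappa,\qquad\kappa:=2(d+2)^2.
$$

By Assumption 1, period $u$ fails to be typical with probability at most $Ae^{-\sqrt{s_u}/A}$. Minkowski's inequality now gives
$$
(\mathbb EY^q)^{1/q}\le\sum_{s\ge1}\big(Ae^{-\sqrt s/A}\big)^{1/q}+M\sum_{L\ge2}\Big(\mathbb P(E_L)\,\mathbb E[Z_L^{\kappa q}\mid E_L]\Big)^{1/q}.
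$$
The first series converges. By Steps 1 and 2, the second is bounded independently of $T$ and $B_T$. ∎

### 5.4 Proof of Theorem 3.1

Case (i) follows from Lemmas 5.1 and 5.4.

For case (ii), run the policy under both kinds of feedback with the same arrivals and randomization. Let $Y$ refer to the run with demand feedback. If every selected action fits, the runs coincide. Otherwise, they coincide before the first period $t^*$ in which the selected action does not fit. The run with sales feedback then has at most $Y+s_{t^*}$ unsafe periods, so it remains to bound $s_{t^*}$.

Some resource $i$ has $C_{t^*,i}<w_{\max}$. If no safe period before $t^*$ consumed this resource, then
$$
b_0s_{t^*}\le b_0T\le B_{T,i}\le w_{\max}(Y+1).
$$
Otherwise, let $t<t^*$ be the last safe period that consumed it. The definition of a safe period gives $C_{t,i}\ge w_{\min}\sqrt{s_t}$. Strictly between $t$ and $t^*$, only unsafe periods consume the resource. Hence
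$$
w_{\min}\sqrt{s_{t^*}}\le C_{t,i}\le w_{\max}(Y+2).
$$
In both cases, $s_{t^*}\le M(1+1/b_0)(Y+2)^2$. Lemma 5.1, together with Lemma 5.4 for the exponent $2q$, completes the proof. ∎

## 6 Nonstationary arrivals

We now drop Assumption 1. The types are independent, with unknown probabilities $p_{t,j}\ge p_{\min}>0$ that may vary arbitrarily with $t$. In Model 3 of Li and Zhang (2026), the decision maker sees a historical sequence of independent types $J'_1,\dots,J'_T$ with the same probabilities. We replace this sequence by its demand at randomized prices.

Let $y^1,y^2,\dots$ be i.i.d. prices with independent standard exponential coordinates. Let $I_1,\dots,I_T$ be i.i.d. with $\mathbb P(I_t=i)=\pi_i:=1/(i(i+1))$. These two sequences are independent of each other and of all types. In historical period $t$, the price $y^{I_t}$ was posted and the selected consumption $w'_t$ was recorded. Regret is counted only in the current season.

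In period $t$ of the current season, set $s=s_t$ and $n=\lfloor s^{1/8}\rfloor$, and compute
$$
\widehat D_{y^i}=\frac1{s\pi_i}\sum_{u=t}^T\mathbf 1\{I_u=i\}\,w'_u,\qquad i\le n.
$$
For a marker, let $\widehat D_e=D_e$. A panel with prices among $y^1,\dots,y^n$ is *admissible* if it has weights $\alpha_e\ge0$ such that the weights of the prices sum to one and $\|C_t/s-\sum_e\alpha_e\widehat D_e\|\le1/n$. Its *spread* is the largest of the distances between its prices and of their coordinates on its marked resources.

The policy chooses an admissible panel of smallest spread and posts its price of largest weight. If no panel is admissible, it posts $y^1$.

**Theorem 6.1.** *Under sales feedback in the current season, this policy satisfies $\mathrm{Reg}_T\le K$ for all $T$ and all $B_T\in\mathbb R_+^d$, where $K$ depends only on the menus and $p_{\min}$.*

*Proof.* Fix $t$, and define the vectors $D_e$ with $\bar p=s^{-1}\sum_{u\ge t}p_u$ in place of $p$. Lemma 4.1 holds for $\bar p$. The cells and the statements of Lemmas 4.2(i), 4.3, and 5.1 do not involve the arrival probabilities, so their constants can be taken to depend only on the menus.

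For each of the finitely many nonempty sets $F_S$, fix a point $x\in F_S$. Every cell containing $x$ meets the ball of radius $1/(2G)$ around $x$ in a set of positive volume. Let $n_0$ be the first index by which $y^1,y^2,\dots$ have visited all of these sets. Then $n_0$ has an exponential tail.

Let $\mathcal G_t$ be the event that $n\ge n_0$, that $\|N_t-s\bar p\|\le s^{3/4}$, and that $\|\widehat D_{y^i}-D_{y^i}\|\le1/n$ for all $i\le n$. Given the prices, $\widehat D_{y^i}$ is an average of $s$ independent vectors with entries in $[0,2n^2w_{\max}]$, and its mean is $D_{y^i}$. Hoeffding's inequality gives
$$
\mathbb P(\mathcal G_t^c)\le\mathbb P(n_0>n)+2me^{-2\sqrt s}+2dn\,e^{-s^{1/4}/(2w_{\max}^2)},
$$
which is summable over $s$.

Suppose that $\mathcal G_t$ occurs. Take a consistent panel that represents $C_t/s$ as in Lemma 4.1(ii). Replace each of its prices by a point $y^i$, $i\le n$, that lies in the same cell and within distance $1/(2G)$ of the fixed point $x$. The result is admissible and has spread at most $1/G$. Hence the panel $S$ chosen by the policy also has spread at most $1/G$, and it is consistent by Lemma 4.2(i).

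For each price $e\in S$ and each type $j$, assign mass $s\alpha_e\bar p_j$ to the action that type $j$ selects at $e$. By complementary slackness with a point of $F_S$, this allocation belongs to $\mathcal O(s\sum_e\alpha_eD_e,\,s\bar p)$. It gives the selected action mass at least $sp_{\min}/(d+1)$. By Lemma 4.3, some $z\in\mathcal O(C_t,N_t)$ satisfies
$$
z_{J_ta_t}\ge\frac{sp_{\min}}{d+1}-H\Big(\frac{2s}n+s^{3/4}\Big).
$$
This is at least $\sqrt s$ once $s$ exceeds a constant. Thus $\mathbb EY$ is bounded, and Lemma 5.1 applies. ∎

## 7 Concluding remarks

Posted prices and sales data suffice for constant regret in online resource allocation with finitely many types, including degenerate instances. In terms of the order of the regret in $T$, nothing is gained by observing the types, the menus, or the rewards. This holds even though a policy with constant regret may be unable to learn the arrival probabilities.

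Two questions remain open. The first is whether a first-order price update, using only the consumption at the posted price, can attain the bound of Theorem 3.1. The second concerns the rewards. Our constant depends on the geometry of the cells, whereas the bound of Vera and Banerjee (2021) is uniform over bounded rewards. We do not know whether such uniformity is possible from sales alone.

## Appendix A. Proof of Lemma 4.2

There are finitely many configurations of cells and markers, and each property is preserved when $G$ increases. It therefore suffices to find a constant for each configuration.

For (i), the function $y\mapsto\max_{e\in S}\operatorname{dist}(y,\sigma_e)$ is nonnegative, convex, and piecewise linear, so it attains its minimum. If $S$ is inconsistent, the minimum is positive, and we take $1/G$ below it. If $S$ is consistent, the error bound of Hoffman (1952) bounds $\operatorname{dist}(y,F_S)$ by a constant times the largest violation of the inequalities defining the sets $\sigma_e$. Each violation is at most a constant times $\delta$.

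For (ii) and (iii), write the polyhedron in question as $P+K$, where $K$ is its recession cone and $P$ is a polytope contained in it. We may enlarge $P$ to contain any given finite subset of the polyhedron. Given $x=x_P+x_K$ and $x^\circ\in P$, let
$$
\psi=\frac\delta{1+\operatorname{diam}P},\qquad x'=(1-\psi)x+\psi(x^\circ+x_K).
$$
Then $x'$ belongs to the polyhedron, and $\|x'-x\|=\psi\|x^\circ-x_P\|\le\delta$.

For (ii), apply this to $\sigma$, with $P$ containing a ball of some radius $\epsilon>0$ centered at $x^\circ$. By convexity, $\sigma$ contains the ball of radius $\psi\epsilon$ centered at $x'$.

For (iii), choose a price $e\in S$ and set $\phi=g_e-g_\sigma$. By (4.1), $\phi$ is nonpositive on $\sigma$, nonnegative on $F_S\subseteq\sigma_e$, and positive on $F_S\setminus\sigma$. Apply the construction to $F_S$, with $x^\circ\in F_S\setminus\sigma$. Since $\phi$ is bounded below on $F_S$, it does not decrease in the directions of $K$. Hence $\phi(x')\ge\psi\phi(x^\circ+x_K)\ge\psi\phi(x^\circ)$, which is a positive constant times $\delta$. ∎

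## Appendix B. Proof of Proposition 2.1

The i.i.d. model is the case of a single hidden state. In general, the pairs $X_u$ of hidden state and type form an irreducible finite Markov chain on the pairs with positive emission probability. Let $\Pi$ be its transition matrix and $p$ the vector of stationary type frequencies.

For each $j$, the Poisson equation $f_j-\Pi f_j=\mathbf 1\{\text{type}=j\}-p_j$ has a solution. Let $F\ge1$ bound all $|f_j|$. The sum of $\mathbf 1\{J_u=j\}-p_j$ over $n$ consecutive periods is then a martingale with increments bounded by $2F$, plus a term bounded by $2F$.

If $nx\ge4F$, Azuma's inequality and a union bound show that the probability in Assumption 1 is at most $2m\exp(-nx^2/(32F^2))$. This holds for every distribution of $X_t$, and hence conditionally on the past types. If $x>1$, the probability is zero. In the remaining case $nx^2<4F$, and $Ae^{-nx^2/A}\ge1$ for large $A$. ∎

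## Appendix C. Proof of Proposition 3.2

Capacity is available in each of the first $T/4$ periods. Let $n$ be the expected number of these periods with $\lambda_t\in[1,2)$ under $p$. In each such period, a type 2 request is served with conditional probability $1/3$.

If at least $T/4$ requests have type 1, then $\mathrm{OPT}_T-\mathrm{REV}_T$ is at least the number of type 2 requests served. This event fails with probability at most $e^{-T/8}$, and the difference is always nonnegative. Hence
$$
\mathrm{Reg}_T\ge\frac n3-\frac T4e^{-T/8}\ge\frac n3-1.
$$

At a price outside $[1,2)$, the observation has the same distribution under $p$ and $p'$. At a price in this interval, it is Bernoulli with mean $5/6$ under $p$ and $2/3$ under $p'$, and the relative entropy is less than $1/3$. By the chain rule, the relative entropy of the history of the first $T/4$ periods is at most $n/3\le\mathrm{Reg}_T+1$.

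The inequality of Bretagnolle and Huber (1979) states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ for every event $E$. Thus, for $t\le T/4$,
$$
\mathbb P_p(\eta_{t,2}\le1/4)+\mathbb P_{p'}(\eta_{t,2}>1/4)\ge\tfrac12e^{-\mathrm{Reg}_T-1}.
$$
On each of these events, $\eta_{t,2}$ differs from the true probability of type 2 by at least $1/12$. The forecast error then exceeds $1/24$ unless $N_{t,2}/s_t$ differs from its mean by at least $1/24$. Since $s_t\ge3T/4$, the latter has probability at most $2e^{-T/384}$ under each distribution. Summing over $t\le T/4$ and averaging over $p$ and $p'$ proves the proposition. ∎
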